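# A Short Proof of the Discretization Theorem for Best Monotone Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis proved that best convex polynomial approximations of fixed degree to a continuous function, computed on grids that contain the endpoints and fill out the interval, converge to the best convex approximation, with two error bounds. A shorter proof is given, valid for polynomials with nonnegative $r$th derivative. The Lorentz–Zeller uniqueness theorem, which Lewis quotes, is also proved, using Rolle's theorem in place of Birkhoff interpolation.

*Key words and phrases.* Monotone approximation, discretization error, uniqueness, Haar space.

## 1. Introduction.

This paper concerns uniform approximation of a continuous real function $f$ on a compact interval $[a,b]$ under a sign condition on one derivative. Fix integers $1\le r\le n$, let $\mathcal P_n$ be the space of real polynomials of degree at most $n$, and write

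$$K_r=\{p\in\mathcal P_n:\ p^{(r)}\ge0\text{ on }[a,b]\},\qquad E=\min_{p\in K_r}\|f-p\|,$$

where $\|\cdot\|$ is the maximum norm on $[a,b]$. The minimum is attained because $K_r$ is a nonempty closed subset of a finite-dimensional space. Lewis [6, Theorem 4] showed that the minimizer can be computed by replacing $[a,b]$ with finer and finer grids, and he estimated the error. He wrote out the case $r=2$ and noted that the others are similar. Related discretization results may be found in [3, Chapter 3], [4] and [9].

Lewis's proof depends on the uniqueness of the minimizer, which Lorentz and Zeller [7] obtained by way of Birkhoff interpolation. The extensions by R. A. Lorentz [8] and Chalmers [2] also use that theory, through the theorem of Atkinson and Sharma [1]. General Haar-type conditions for constrained problems are studied in [2] and [5].

Our aim is to prove Lewis's theorem, uniqueness included, from calculus and linear algebra. There are two simplifications. First, the directions in which a polynomial can be moved both ways within $K_r$ form an ordinary Haar space. Uniqueness then follows from the classical perturbation argument, with no characterization theorem and no Birkhoff interpolation. We have not found this proof in the literature. Second, the upper error estimate can be proved before anything else, and it implies that the discrete solutions are bounded. This removes the boundedness lemma of [6], its Lagrange interpolation, and both arguments by contradiction in the convergence proof.

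Section 2 treats uniqueness, and Section 3 the discretization theorem. Section 4, which the proofs do not need, illustrates the Haar space on an example.

## 2. Uniqueness.

An $N$-dimensional subspace $V$ of $C[a,b]$ is a *Haar space* if each nonzero member has fewer than $N$ distinct zeros in $[a,b]$. Evaluation at $N$ distinct points is then an injective, hence surjective, linear map from $V$ to $\mathbb R^N$. So any values at $N$ or fewer points can be interpolated from $V$.

For $p\in K_r$, define the linear space

$$V(p)=\{h\in\mathcal P_n:\ |h^{(r)}|\le A\,p^{(r)}\text{ on }[a,b]\text{ for some constant }A>0\}.$$

If $h\in V(p)$, then $p+th\in K_r$ whenever $|t|$ is small enough.

**LEMMA 1.** *For every $p\in K_r$, $V(p)$ is a Haar space.*

*Proof.* If $p^{(r)}\equiv0$, then $V(p)=\mathcal P_{r-1}$. Otherwise write $p^{(r)}=uw$, where $w$ collects the zeros of $p^{(r)}$ in $[a,b]$ with their multiplicities. Choose the signs so that $u>0$, and hence $w\ge0$, on $[a,b]$. A polynomial $h\in\mathcal P_n$ lies in $V(p)$ exactly when $h^{(r)}/w$ is bounded on $[a,b]$, that is, when

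$$h^{(r)}=wv,\qquad v\in\mathcal P_k,\qquad k=n-r-\deg w.$$

Thus $\dim V(p)=r+k+1$.

Suppose such an $h$ has $r+k+1$ distinct zeros in $[a,b]$. By Rolle's theorem, $h^{(r-1)}$ vanishes at $k+2$ distinct points of $[a,b]$. Between consecutive ones the integral of $wv$ is zero. Since $w>0$ except at finitely many points, $v$ vanishes in each of these $k+1$ open intervals, so $v=0$. Then $h\in\mathcal P_{r-1}$, and $h$ has more than $r-1$ zeros. Hence $h=0$. ∎

**THEOREM 1 (LORENTZ AND ZELLER).** *Each $f\in C[a,b]$ has exactly one best approximation $p^*$ from $K_r$.*

*Proof.* Suppose there are two, and write them as $p+d$ and $p-d$ with $d\ne0$. Then $E>0$, and on $[a,b]$

$$|f-p|+|d|\le E,\qquad |d^{(r)}|\le p^{(r)}. \tag{2.1}$$

In particular $p\in K_r$ and $d\in V(p)$. By Lemma 1, $d$ has fewer than $\dim V(p)$ zeros in $[a,b]$, and so some $h\in V(p)$ agrees with $f-p$ at all of them.

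The compact set $S=\{x\in[a,b]:|(f-p-h)(x)|\ge E\}$ contains no zero of $d$. By (2.1), $|f-p|<E$ on $S$, and therefore $|f-p-th|<E$ on $S$ for all small $t>0$. Outside $S$, for $0<t\le1$,

$$|f-p-th|\le(1-t)|f-p|+t|f-p-h|<E.$$

For small $t>0$ we thus have $\|f-(p+th)\|<E$ and $p+th\in K_r$, contrary to the definition of $E$. ∎

## 3. Discretization Error.

Given a finite set $X_m\subset[a,b]$ containing $a$ and $b$, the discrete problem is

$$\min_{p\in\mathcal P_n}\ \max_{x\in X_m}|f(x)-p(x)|\quad\text{subject to}\quad p^{(r)}\ge0\text{ on }X_m. \tag{3.1}$$

This amounts to a feasible linear program that is bounded below, so it has a solution, possibly more than one. Put

$$\delta_m=\max_{y\in[a,b]}\min_{x\in X_m}|y-x|,\qquad \omega(f;\delta)=\sup\{|f(x)-f(y)|:x,y\in[a,b],\ |x-y|\le\delta\}.$$

Differentiation is a linear map on the finite-dimensional space $\mathcal P_n$, so there is a constant $c$ with $\|p'\|\le c\|p\|$ for all $p\in\mathcal P_n$.

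The case $r=2$ of the following result is Theorem 4 of [6]. The Taylor expansion and the correction $q_m$ in the second paragraph of the proof are Lewis's. Absorbing a term $c\delta\|p\|$ into the left side, as in the first paragraph, is a classical device for polynomials on grids; compare [3, Chapter 3].

**THEOREM 2 (LEWIS).** *Let $f\in C[a,b]$, and let $p^*$ be its best approximation from $K_r$. Let $X_1,X_2,\dots$ be finite subsets of $[a,b]$, each containing $a$ and $b$, with $\delta_m\to0$. For each $m$, let $p_m$ be any solution of (3.1). Then $p_m\to p^*$ uniformly on $[a,b]$, and there are constants $C$ and $D$, independent of $m$, for which*

$$\|f-p^*\|-\|f-p_m\|\le C\delta_m^2 \tag{3.2}$$

*and*

$$\|f-p_m\|-\|f-p^*\|\le\omega(f;\delta_m)+D\delta_m. \tag{3.3}$$

*Proof.* Since $p^*$ is admissible in (3.1), $|f-p_m|\le E$ on $X_m$. Passing from any point of $[a,b]$ to a nearest grid point changes $f$ by at most $\omega(f;\delta_m)$ and $p_m$ by at most $c\delta_m\|p_m\|$. Hence

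$$\|f-p_m\|\le E+\omega(f;\delta_m)+c\delta_m\|p_m\|. \tag{3.4}$$

As $E\le\|f\|$ and $\omega(f;\delta_m)\le2\|f\|$, this gives $\|p_m\|\le4\|f\|+c\delta_m\|p_m\|$. So $\|p_m\|\le8\|f\|$ once $c\delta_m\le\frac12$. Thus $M=\sup_m\|p_m\|$ is finite, and (3.4) yields (3.3) with $D=cM$.

Put $B=c^{r+2}M/2$, and let $y$ minimize $p_m^{(r)}$ on $[a,b]$. If $y$ is an endpoint, then $p_m^{(r)}(y)\ge0$. Otherwise $p_m^{(r+1)}(y)=0$, and for a nearest grid point $x$, Taylor's formula gives $0\le p_m^{(r)}(x)\le p_m^{(r)}(y)+B\delta_m^2$. In either case the polynomial

$$q_m(x)=p_m(x)+B\delta_m^2\,(x-a)^r/r!$$

lies in $K_r$. So $E\le\|f-q_m\|\le\|f-p_m\|+C\delta_m^2$ with $C=B(b-a)^r/r!$, which is (3.2).

Finally, let $p$ be a subsequential limit of the bounded sequence $\{p_m\}$ in $\mathcal P_n$. Then $p\in K_r$ because $\|q_m-p_m\|\to0$, and $\|f-p\|\le E$ by (3.3). Theorem 1 gives $p=p^*$. Hence $p_m\to p^*$. ∎

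For all $m$ with $c\delta_m\le\frac12$, one may replace $M$ by $8\|f\|$. For these $m$ the constants depend neither on the grids nor on the solutions chosen. If $f$ is Lipschitz, (3.2) and (3.3) give $\|f-p_m\|=E+O(\delta_m)$, and the remainder is $O(1/m)$ for $m+1$ equally spaced points.

## 4. An Example.

Lewis observed in his computations that the error curve can have fewer than the $n+2$ alternating extrema of the unconstrained problem. Lemma 1 bounds the loss.

Suppose $E>0$, and suppose $(p^*)^{(r)}$ is not identically zero and has $\nu$ zeros in $[a,b]$, counted with multiplicity. Then $\dim V(p^*)=n+1-\nu$. No $h\in V(p^*)$ satisfies $\|f-p^*-h\|<E$, since $p^*+th$ would then improve on $p^*$ within $K_r$ for small $t>0$. The alternation theorem [3, Chapter 3] states that if $0$ is a best approximation to a nonzero $g\in C[a,b]$ from an $N$-dimensional Haar space, then $g$ takes the values $\pm\|g\|$ with alternating signs at $N+1$ points. So $f-p^*$ alternates on at least $n+2-\nu$ points. Counts of this kind go back to [7].

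In Example 1 of [6], $f(x)=x^6$ on $[-1,1]$, $n=5$, $r=2$, and $p^*(x)=x^4-2/27$. Here $\nu=2$ and

$$V(p^*)=\operatorname{span}\{1,x,x^4,x^5\}.$$

The bound requires five alternation points. The error $x^6-x^4+2/27$ has exactly five, namely $0$, $\pm\sqrt{2/3}$ and $\pm1$.

---

1. K. Atkinson & A. Sharma, "A partial characterization of poised Hermite–Birkhoff interpolation problems," *SIAM J. Numer. Anal.*, v. 6, 1969, pp. 230–235.

2. B. L. Chalmers, "A unified approach to uniform real approximation by polynomials with linear restrictions," *Trans. Amer. Math. Soc.*, v. 166, 1972, pp. 309–316.

3. E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

4. C. B. Dunham & J. Williams, "Rate of convergence of discretization in Chebyshev approximation," *Math. Comp.*, v. 37, 1981, pp. 135–139.

5. A. Kroó & D. Schmidt, "A Haar-type theory of best uniform approximation with constraints," *Acta Math. Hungar.*, v. 58, 1991, pp. 351–374.

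6. J. T. Lewis, "Computation of best monotone approximations," *Math. Comp.*, v. 26, no. 119, 1972.

7. G. G. Lorentz & K. L. Zeller, "Monotone approximation by algebraic polynomials," *Trans. Amer. Math. Soc.*, v. 149, 1970, pp. 1–18.

8. R. A. Lorentz, "Uniqueness of best approximation by monotone polynomials," *J. Approximation Theory*, v. 4, 1971, pp. 401–418.

9. G. Still, "Discretization in semi-infinite programming: the rate of convergence," *Math. Program.*, v. 91, 2001, pp. 53–69.
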